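# Separating risk aversion from ambiguity aversion by optimal investments: a local identification theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** An investor with variational preferences is described by a utility function $U$ and a convex penalty function $\gamma$. Under the standing assumptions of Schied (2007), we ask how much of $U$ is determined by optimal investments when $\gamma$ is unknown. Suppose that $U$ is twice continuously differentiable and that, in some complete market, the range of the optimal payoff is a nondegenerate compact interval in $(0,\infty)$. We show that arbitrarily small variations of prices and initial capital determine $U$ on this interval, up to affine transformations and at most one real parameter. That parameter is the familiar exchange between risk aversion and an entropic penalty. For strictly monotone preferences, the same holds on all of $(0,\infty)$ if one observes an $L^1$-neighborhood of an atomless complete market with a strictly positive optimal payoff. We also classify the investors who behave identically in all markets.

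**Key words:** Ambiguity, variational preferences, optimal investments, identification, observational equivalence, Lie algebras of vector fields

## 1 Introduction

The variational preferences of Maccheroni, Marinacci, and Rustichini [12] assess a payoff $X$ by

$$J(X)=\inf_Q\big(E_Q[\,U(X)\,]+\gamma(Q)\big). \tag{1}$$

The utility function $U$ is meant to describe aversion against risk, and the penalty function $\gamma$ aversion against ambiguity. The preferences of Gilboa and Schmeidler [6] correspond to penalties with values in $\{0,\infty\}$. Schied [18] developed the duality theory for maximizing (1) in a general semimartingale market, and so described how $(U,\gamma)$ determines optimal investments.

One may doubt whether the two ingredients can be recovered from these investments. In [12] they are separated by means of lotteries with known probabilities, which a financial market does not offer. Moreover, the investor with utility function $U$ and penalty $\theta^{-1}H(Q|\mathbb P)$ acts exactly like an expected utility maximizer with utility function $-e^{-\theta U}$; see [18, Example 3.3] and Strzalecki [20]. Related observational equivalences go back to Hansen, Sargent, and Tallarini [7] and Maenhout [13]. Since $\gamma$ is a nearly arbitrary convex function on an infinite-dimensional space, one could expect many more of them, especially when the investor is observed only in a small set of markets.

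Our main result is that, as far as $U$ is concerned, there are no others, even locally. Let two investors with $C^2$ utility functions make the same choices near one complete market and one initial capital. Suppose that the optimal payoff in this market ranges over a nondegenerate compact interval in $(0,\infty)$. Then, whatever the two penalty functions are, there exist $\theta_1,\theta_2\ge0$ and $c>0$ such that

$$e^{-\theta_1U_1}\,U_1'=c\,e^{-\theta_2U_2}\,U_2' \tag{2}$$

on that interval. A second theorem, for strictly monotone preferences with a strictly positive optimal payoff, obtains (2) on all of $(0,\infty)$ from small perturbations of an atomless complete market such as the Black–Scholes model.

The proof rests on a symmetry. Adding a constant to $U(X)$ does not change the worst-case models. This yields a flow on pairs of prices and optimal payoffs that depends on $U$ but not on $\gamma$. The underlying variation is the one behind Rogerson's inverse Euler equation [17]. Two investors with the same choices give two flows, and hence a Lie algebra of vector fields on the line. We show that averaging under the worst-case model respects their brackets. A classical Wronskian identity and the positivity of the average then force the algebra to have dimension at most two.

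For expected utility, identification from asset demand was studied by Dybvig and Polemarchakis [2]. Kübler and Polemarchakis [10] allow for unknown beliefs, local data, and incomplete markets. Polemarchakis, Selden, and Song [15] give sufficient conditions for identification in the smooth ambiguity model. When the entire preference order is known, cardinal utility can be elicited without lotteries under biseparability assumptions; see [4, 5]. To our knowledge, no local result was available for a general penalty function.

As a complement, we determine all pairs of investors who agree in every market. The exceptional penalties are multiples of the entropic distance to a convex set of models. They are used to model misspecification in [1], and they belong to the entropy coherent risk measures of Laeven and Stadje [11]. These authors study when certainty equivalents under multiple priors and variational preferences are translation invariant. The implication (b)$\Rightarrow$(c) of our Theorem 2.6 is a close relative of their results. Our main contribution lies in the local Theorems 2.4 and 2.5.

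Section 2 contains the hypotheses and results. In Section 3 we show that prices must be varied, and we discuss two classes of penalties from [18]. All results of Section 2 are proved in Section 4.

## 2 Statement of main results

We fix a probability space $(\Omega,\mathcal F,\mathbb P)$ and identify probability measures $Q\ll\mathbb P$ with their densities $Z$. A *utility function* is a strictly increasing, strictly concave $C^1$ function $U:(0,\infty)\to\mathbb R$ satisfying the Inada conditions. We put $U(0):=U(0+)$. A penalty function $\gamma$ defines

$$\Phi(W):=\inf_Z\big(\mathbb E[ZW]+\gamma(Z)\big),\qquad W\in L^\infty, \tag{3}$$

so that $-\Phi$ is a convex risk measure. The following conditions, taken from [18], are assumed throughout.

**Assumption 2.1** *We have $\Phi(0)=0$, and $\gamma$ is minimal, that is, $\gamma(Z)=\sup_W(\Phi(W)-\mathbb E[ZW])$. If $W_n\in L^\infty$ increases to $W\in L^\infty$, then $\Phi(W_n)\to\Phi(W)$. Finally, $\Phi(W)<0$ for every nonzero $W\le0$.*

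An *investor* is such a pair $(U,\gamma)$. Her functional $J$ is defined on $L^0_+$ by (1). There the infimum runs over $\{\gamma<\infty\}$, and $E_Q[F]:=\sup_nE_Q[F\wedge n]$. We write $\partial\Phi(W)$ for the set of minimizers in (3), the *worst-case densities* for $W$. By $\mathcal B$ we denote the set of payoffs that are bounded and bounded away from zero.

A *complete market* is a strictly positive probability density $p$. A payoff $X\in L^0_+$ is *optimal at* $(p,x)$ if it maximizes $J$ under the constraint $\mathbb E[pX]\le x$ and $J(X)$ is finite. In a complete semimartingale model, $p$ is the density of the martingale measure.

**Proposition 2.2** *A payoff $X\in\mathcal B$ is optimal at $(p,x)$ if and only if $\mathbb E[pX]=x$ and*

$$Z:=\frac{p/U'(X)}{\mathbb E[\,p/U'(X)\,]}\in\partial\Phi(U(X)). \tag{4}$$

*In this case there is no other optimal payoff.*

**Definition 2.3** Two investors *agree at* $(p,x)$ if every $X\in\mathcal B$ that is optimal at $(p,x)$ for one of them is also optimal there for the other.

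This holds if they have the same set of optimal payoffs, possibly empty. By Proposition 2.2 it also holds if they have one optimal payoff in common.

We next recall the known source of agreement. Let $e_\theta(w):=(1-e^{-\theta w})/\theta$ for $\theta>0$, and $e_0(w):=w$. For a nonempty, convex, weakly compact set $\mathcal P$ of densities, put

$$\gamma_{\mathcal P,\theta}(Q):=\frac1\theta\inf_{P\in\mathcal P}H(Q|P),\qquad\theta>0,$$

where $H$ is relative entropy. Let $\gamma_{\mathcal P,0}$ be $0$ on $\mathcal P$ and $\infty$ elsewhere. For these penalties,

$$e_\theta(J(X))=\inf_{P\in\mathcal P}E_P\big[\,e_\theta(U(X))\,\big]; \tag{5}$$

see Lemma 4.2. Relation (2) says that $e_{\theta_1}\circ U_1$ and $e_{\theta_2}\circ U_2$ differ by an increasing affine map. If it holds on $(0,\infty)$, then the investors $(U_i,\gamma_{\{\mathbb P\},\theta_i})$ agree everywhere. Our main theorem is a local converse.

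**Theorem 2.4** *Let $(U_1,\gamma_1)$ and $(U_2,\gamma_2)$ be investors with $U_1,U_2\in C^2$. Let $X_0\in\mathcal B$ be optimal for the first investor at $(p_0,x_0)$, and suppose that the support of its law is an interval $I$ of positive length. Assume that, for some $\varepsilon>0$, the investors agree at all $(p,x)$ with*

$$|x-x_0|<\varepsilon,\qquad p=k(X_0)\,p_0,\qquad k\in C(I),\quad\max_I|k-1|<\varepsilon .$$

*Then* (2) *holds on $I$ for some $\theta_1,\theta_2\ge0$ and $c>0$. If $U_2$ is not an affine function of $U_1$ on $I$, then moreover:*

(a) *The number $\theta_1$ is the same for all such second investors.*

(b) *Let $\widetilde U:=e_{\theta_1}\circ U_1$. For $(a,b)$ close to $(1,0)$, the payoff $X$ defined by $\widetilde U(X)=a\widetilde U(X_0)+b$ is optimal for both investors in the market $p\propto p_0\,\widetilde U'(X)/\widetilde U'(X_0)$.*

By (2), the ratio $U_1'/U_2'$ is an affine function of $e^{\theta_1U_1}$, or of $U_1$ if $\theta_1=0$. In view of (a), the observations thus determine the utility function on $I$ up to affine transformations and at most one parameter. By (b), this parameter can only occur if the investor acts like an expected utility maximizer on an explicit two-parameter family of budget sets. Example 3.2 uses this to obtain exact identification.

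The theorem may also be applied with $\mathcal F$ replaced by a smaller $\sigma$-field. It then concerns, for instance, the market for European options on one stock.

In the next result the optimal payoff may be unbounded, and nothing is required of its support. We call $\Phi$ *strictly monotone* if $W\le W'$ and $W\ne W'$ imply $\Phi(W)<\Phi(W')$. This holds, for example, if all models with finite penalty are equivalent to $\mathbb P$.

**Theorem 2.5** *Let $\mathbb P$ be atomless, $U_1,U_2\in C^2$, and $\Phi_1$ strictly monotone. Suppose that the first investor has a strictly positive optimal payoff at $(p_0,x_0)$. If, for some $\varepsilon>0$, the investors agree at all $(p,x)$ with*

$$\mathbb E[\,|p-p_0|\,]+|x-x_0|<\varepsilon,$$

*then* (2) *holds on all of $(0,\infty)$ for some $\theta_1,\theta_2\ge0$ and $c>0$. The number $\theta_1$ is the same for all such second investors for which $U_2$ is not an affine function of $U_1$.*

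If $\mathcal F$ is generated by a Brownian motion $B$ on $[0,T]$, then every $p$ is the martingale density of a model $dS_t=\sigma S_t(dB_t+\lambda_t\,dt)$. Theorem 2.5 therefore applies to changes of the drift in the Black–Scholes model that move the martingale measure only slightly in total variation.

The worst-case models are identified along with $U$. Indeed, if $X\in\mathcal B$ is optimal for both investors, then (2) shows that their densities (4) satisfy $Z_1e^{\theta_1U_1(X)}\propto Z_2e^{\theta_2U_2(X)}$.

To determine the entire penalty function we use global observations, but very simple markets suffice. A *one-period model* consists of a bond with constant price $1$ and one stock. The stock has a nonconstant payoff $S_1\in\mathcal B$ and a price $S_0\in(\operatorname{ess\,inf}S_1,\operatorname{ess\,sup}S_1)$. Terminal wealth must be nonnegative.

Let $C:=U^{-1}\circ J$ denote the certainty equivalent. For a given $U$, we write $\gamma\equiv\gamma'$ if the two penalties give the same value $\Phi(U(X))$ for all $X\in\mathcal B$. If $U$ is unbounded above or below, minimality turns this into $\gamma=\gamma'$. If $U$ is bounded, uniform approximation shows that the functionals $J$ still coincide. We exclude the case $\Phi=\operatorname{ess\,inf}$, in which $C$ does not depend on $U$ at all.

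**Theorem 2.6** *For two investors with $\Phi_i\ne\operatorname{ess\,inf}$, the following are equivalent.*

(a) *They have a common optimal strategy in every one-period model and for every initial capital.*

(b) *$C_1=C_2$ on $L^0_+$. In particular, they have the same optimal strategies in every semimartingale model, complete or not.*

(c) *Either $U_2=aU_1+b$ and $\gamma_2\equiv a\gamma_1$ for some $a>0$ and $b\in\mathbb R$, or there are $\theta_1,\theta_2\ge0$ and one set $\mathcal P$ such that* (2) *holds on $(0,\infty)$ and $\gamma_i\equiv\gamma_{\mathcal P,\theta_i}$ for $i=1,2$.*

The explicit solutions in [8, 9] combine power utility with coherent penalties, and logarithmic utility with more general ones. The following corollary explains this pattern. It is a counterpart, without objective lotteries, of a result of Skiadas [19] on scale-invariant preferences.

**Corollary 2.7** *Let $\Phi\ne\operatorname{ess\,inf}$. Optimal strategies can be chosen proportional to the initial capital in every one-period model if and only if one of the following holds: $U$ is an affine function of the logarithm, or $\gamma\equiv\gamma_{\mathcal P,\theta}$ and $e_\theta\circ U$ has constant relative risk aversion.*

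## 3 Examples and Counterexamples

**Example 3.1 (One market is not enough)** Let $p\in\mathcal B$ be a complete market. The maximizer of $\mathbb E[\log X]$ chooses $x/p$ at capital $x$. Let $U_2\in C^2$ be *any* utility function whose relative risk aversion is nonincreasing and at most $1$. We construct a penalty for which $U_2$ leads to the same choices for all $x>0$.

Let $W_x:=U_2(x/p)$, let $Z_x$ be the density proportional to $p/U_2'(x/p)$, and put $m(x):=\int_1^x\mathbb E[Z_r\,\partial_rW_r]\,dr$. By our assumptions, $\partial_rW_r$ is a nondecreasing function of $1/p$. The ratio $Z_x/Z_r$ is nondecreasing in $1/p$ for $r>x$ and nonincreasing for $r<x$. Chebyshev's covariance inequality therefore gives

$$\mathbb E[Z_x(W_{x'}-W_x)]-\big(m(x')-m(x)\big)=\int_x^{x'}\mathbb E[(Z_x-Z_r)\,\partial_rW_r]\,dr\ge0 .$$

Hence the functional

$$\Phi_2(W):=\text{const}+\inf_{x>0}\big(m(x)+\mathbb E[Z_x(W-W_x)]\big)$$

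is finite and satisfies $Z_x\in\partial\Phi_2(W_x)$. The $Z_x$ are uniformly bounded and uniformly bounded away from zero. So, with the constant chosen to give $\Phi_2(0)=0$, the minimal penalty of $\Phi_2$ satisfies Assumption 2.1. By Proposition 2.2, $x/p$ is optimal for every $x$. Without variation of prices, an infinite-dimensional family of utility functions thus remains. $\diamondsuit$

**Example 3.2 (Exact identification for divergences)** Let $\gamma_1(Z)=\mathbb E[g(Z)]$ as in [18, Example 3.8], where $g$ is superlinear, $g(1)=0$, and $g\in C^2(0,\infty)$ with $g''>0$. Suppose that $zg''(z)$ is not constant on any interval; that is, $g$ is nowhere entropic. We claim that in Theorem 2.4 the function $U_2$ must then be affine in $U_1$ on $I$, although $\gamma_2$ is arbitrary.

If $Z\in\partial\Phi_1(W)$ is strictly positive, then $W+g'(Z)$ is constant. This follows by varying $Z$ on the sets $\{1/n\le Z\le n\}$. Now suppose that the claim fails. Put $\theta:=\theta_1$ and $W_0:=U_1(X_0)$, and let $Z_0$ be the density (4). By Theorem 2.4 (b),

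$$e_\theta(W)=a\,e_\theta(W_0)+b\quad\text{and}\quad Z\propto Z_0e^{-\theta(W-W_0)}\qquad\text{imply}\qquad Z\in\partial\Phi_1(W)$$

for $(a,b)$ near $(1,0)$. If $\theta=0$, then $Z=Z_0$ and so $W-W_0$ is constant, which is false for $a\ne1$. If $\theta>0$, take $a=1$. Then

$$Z=Z_0\,\frac{1-\theta b\,e^{\theta W_0}}{1-\theta bM},\qquad M:=\mathbb E[Z_0e^{\theta W_0}],$$

and $G(Z)-G(Z_0)$ is constant for $G(z):=\theta g'(z)-\log z$.

Both $Z_0$ and $Z$ are continuous functions of $W_0$ in the interior of its support, and they coincide at the interior point where $e^{\theta W_0}=M$. Hence $G(Z)=G(Z_0)$. At any other interior point, $Z$ runs through an interval as $b$ varies. On that interval $zg''(z)=1/\theta$, a contradiction.

By Lemma 4.6 below, in the situation of Theorem 2.5 we likewise obtain that $U_2$ is affine in $U_1$ on $(0,\infty)$. $\diamondsuit$

**Example 3.3 (Dynamically consistent penalties)** In a Brownian filtration, let $\gamma(Q)=E_Q[\int_0^Th(\eta^Q_t)\,dt]$ as in [18, Example 3.4]. Here $\eta^Q$ is the Girsanov drift of $Q$, and $\min h=0$. The set $\mathcal P=\{\gamma=0\}$ consists of the models whose drift lies in the compact convex set $N:=\{h=0\}$. Since $H(Q|P)=\frac12E_Q[\int_0^T|\eta^Q_t-\eta^P_t|^2dt]$, projection onto $N$ gives

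$$\gamma_{\mathcal P,\theta}(Q)=\frac1{2\theta}E_Q\Big[\int_0^T\operatorname{dist}(\eta^Q_t,N)^2\,dt\Big].$$

Let $U$ be unbounded. Testing with constant drifts, we see from Theorem 2.6 that optimal investments determine $(U,\gamma)$ up to affine rescaling, unless $h$ is a positive multiple of $\operatorname{dist}(\cdot,N)^2$ or is infinite outside $N$. $\diamondsuit$

## 4 Proofs

The level sets $\mathcal Z(c):=\{\gamma\le c\}$ are weakly compact in $L^1$, and hence uniformly integrable; see [18, Lemma 4.1]. Thus $\partial\Phi(W)$ is nonempty, convex, and weakly compact. It is contained in $\mathcal Z(c)$ if the oscillation of $W$ is at most $c$, and it does not change when a constant is added to $W$. By minimality of $\gamma$, a density $Z$ belongs to $\partial\Phi(W)$ if and only if

$$\Phi(W')\le\Phi(W)+\mathbb E[Z(W'-W)]\qquad\text{for all }W'\in L^\infty. \tag{6}$$

**Lemma 4.1** (a) *If $W_s=W+sY+o(s)$ in $L^\infty$ as $s\downarrow0$, then*

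$$\lim_{s\downarrow0}\frac{\Phi(W_s)-\Phi(W)}s=\min_{Z\in\partial\Phi(W)}\mathbb E[ZY].$$

(b) *If $X\in L^0_+$ is bounded away from zero, then $J(X\wedge n)\uparrow J(X)$.*

**Proof:** (a) The upper bound follows from (6). For $Z_s\in\partial\Phi(W_s)$ we have $\Phi(W_s)-\Phi(W)\ge\mathbb E[Z_s(W_s-W)]$. The $Z_s$ lie in one level set. Their weak cluster points belong to $\partial\Phi(W)$, because $\gamma$ is weakly lower semicontinuous. This gives the lower bound.

(b) Suppose that $\ell:=\sup_nJ(X\wedge n)$ is finite. The sets $\{Z:\mathbb E[ZU(X\wedge n)]+\gamma(Z)\le\ell\}$ are nonempty, weakly compact, and decreasing. For a common element, monotone convergence gives $J(X)\le\ell$. $\square$

**Proof of Proposition 2.2:** Let $W:=U(X)$ and $y:=1/\mathbb E[p/U'(X)]$, so that $ZU'(X)=yp$.

Suppose that $X$ is optimal. Adding a positive constant to $X$ increases $J$ strictly, so $\mathbb E[pX]=x$. If (6) fails, there is $Y\in L^\infty$ with $\Phi(W+Y)-\Phi(W)>\mathbb E[ZY]$. After adding a constant to $Y$, we have $\Phi(W+Y)>\Phi(W)$ and $\mathbb E[ZY]<0$. For small $s>0$, the payoff $U^{-1}(W+sY)$ is strictly better than $X$ by concavity of $\Phi$. Its price is $x+s\,\mathbb E[ZY]/y+o(s)<x$, a contradiction.

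Conversely, assume (4) and $\mathbb E[pX]=x$, and let $\mathbb E[pX']\le x$. By Lemma 4.1 (b) and (6), for $r>0$,

$$J(X')\le J(X'+r)\le J(X)+\mathbb E\big[Z\big(U(X'+r)-U(X)\big)\big].$$

The integrand is at most $yp(X'+r-X)$, so we may let $r\downarrow0$ by monotone convergence. We obtain

$$J(X')-J(X)\le\mathbb E\big[Z\big(U(X')-U(X)\big)\big]\le y\,\mathbb E[p(X'-X)]\le0 .$$

The second inequality is strict unless $X'=X$. $\square$

**Lemma 4.2** *The penalty $\gamma_{\mathcal P,\theta}$ is minimal and satisfies* (5). *It satisfies Assumption 2.1 if $\mathcal P$ contains a strictly positive density.*

**Proof:** For $\theta=0$, (5) is trivial and minimality follows by separation. For $\theta>0$, (5) follows from the Gibbs formula

$$\inf_{H(Q|P)<\infty}\big(E_Q[W]+\theta^{-1}H(Q|P)\big)=-\theta^{-1}\log E_P[e^{-\theta W}].$$

This formula extends from bounded $W$ to $W=U(X)$. Indeed, "$\ge$" follows by truncation. For "$\le$", take $dQ\propto e^{-\theta W}\mathrm I_{\{|W|\le n\}}\,dP$, or $Q=P$ if $P[W=-\infty]>0$.

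For bounded $W$, the right-hand side is concave in $W$, and it is convex and weakly continuous in $P$. The minimax theorem and the variational formula for $H$ therefore give minimality. The last assertion follows from (5) and Dini's theorem. $\square$

We now prepare the proof of Theorem 2.4 and assume its hypotheses. Put

$$\phi:=U_2\circ U_1^{-1},\qquad\xi:=1/\phi',\qquad W_0:=U_1(X_0),\qquad K:=U_1(I),\qquad m_0:=\Phi_1(W_0).$$

Then $\xi$ is a positive $C^1$ function, and $\xi\circ U_1=U_1'/U_2'$. Let $Z_0$ be the density (4) of the first investor at $X_0$. For a continuous function $f$ defined near $K$, let

$$\bar f(m):=\mathbb E[\,Z_0f(W_0+m-m_0)\,]\qquad\text{for $m$ near $m_0$.}$$

This operation commutes with translations and with differentiation.

A *state* is a pair $(W,Z)$, where $W=U_1(X)$ for some $X\in\mathcal B$ and $Z$ is a strictly positive density. With it we associate the market $p\propto ZU_1'(X)$ and the capital $x=\mathbb E[pX]$. By Proposition 2.2, $X$ is optimal at $(p,x)$ for the first, respectively the second, investor if and only if

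$$Z\in\partial\Phi_1(W),\qquad\text{respectively}\qquad\frac{Z\xi(W)}{\mathbb E[Z\xi(W)]}\in\partial\Phi_2(\phi(W)). \tag{7}$$

Increasing $C^1$ diffeomorphisms $g$ between subintervals of the range of $U_1$ act on states by

$$g\cdot(W,Z):=\Big(g(W),\ \frac{Z/g'(W)}{\mathbb E[Z/g'(W)]}\Big),$$

whenever $W$ takes values in a compact subset of the domain of $g$. This action is compatible with composition.

Consider the local flows

$$\tau_s(w):=w+s\qquad\text{and}\qquad\sigma_s(w):=\phi^{-1}(\phi(w)+s)$$

of the vector fields $1$ and $\xi$. Clearly $\tau_s$ preserves the first condition in (7). Since $\sigma_s'=(\xi\circ\sigma_s)/\xi$, the map $\sigma_s$ leaves the second density in (7) unchanged, while it adds $s$ to $\phi(W)$. So it preserves the second condition.

The field $\xi_b:=\xi(\cdot+b)$ has the flow $\sigma^b_s:=\tau_{-b}\circ\sigma_s\circ\tau_b$. Given $\delta>0$, a *move* is one of the maps $\tau_s$ or $\sigma_s^b$ with $|s|,|b|<\delta$. Let $\mathcal O_j$ be the set of states reached from $(W_0,Z_0)$ in at most $j$ moves.

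**Lemma 4.3** *If $\delta$ is small enough, every $(W,Z)\in\mathcal O_6$ satisfies both conditions in* (7), *and*

$$\mathbb E[Z\xi(W)]=\bar\xi(\Phi_1(W)). \tag{8}$$

**Proof:** For $t=(t_0,\dots,t_{12})$ near $0\in\mathbb R^{13}$, let

$$g_t:=\tau_{t_{12}}\circ\sigma_{t_{11}}\circ\tau_{t_{10}}\circ\dots\circ\sigma_{t_1}\circ\tau_{t_0},\qquad(W_t,Z_t):=g_t\cdot(W_0,Z_0).$$

Each state in $\mathcal O_6$ has this form with $|t|=O(\delta)$. As $t\to0$, the map $g_t$ and all its partial compositions tend to the identity in $C^1(K)$. So for small $t$, all intermediate states belong to pairs $(p,x)$ at which the investors agree. At these states the two conditions in (7) are equivalent. Each factor of $g_t$ preserves one of them, so $(W_t,Z_t)$ satisfies both.

Let $m_1(t):=\Phi_1(W_t)$ and $m_2(t):=\Phi_2(\phi(W_t))$. By (6),

$$\mathbb E[Z_{t'}(W_{t'}-W_t)]\le m_1(t')-m_1(t)\le\mathbb E[Z_t(W_{t'}-W_t)].$$

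The map $t\mapsto W_t$ is $C^1$ into $L^\infty$, and $t\mapsto Z_t$ is continuous into $L^1$. Hence $m_1$ is $C^1$. The same argument applies to $m_2$, and since $\xi\phi'=1$ we get

$$\nabla m_1=\mathbb E[Z_t\nabla W_t],\qquad\nabla m_2=\frac{\nabla m_1}{\mathbb E[Z_t\xi(W_t)]}. \tag{9}$$

As $\partial_{t_0}m_1(0)=1$, the functions $m_1,t_1,\dots,t_{12}$ are coordinates near $0$. By (9), $m_2$ depends only on the first of them. So $m_2=\psi(m_1)$ for a $C^1$ function $\psi$, and

$$\mathbb E[Z_t\xi(W_t)]=1/\psi'(m_1(t)).$$

Taking $t=(t_0,0,\dots,0)$ shows that $1/\psi'=\bar\xi$ near $m_0$. $\square$

We fix such a $\delta$, small enough that all functions below are defined where they are evaluated. Let

$$\mathcal T:=\Big\{\int\xi_b\,\kappa(b)\,db\ \Big|\ \kappa\in C_c^\infty(-\delta,\delta)\Big\}.$$

This is a vector space of smooth functions, and it is closed under differentiation. We write $[k,f]:=kf'-k'f$ for the Lie bracket of vector fields on the line.

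**Lemma 4.4** *Let $d\le5$, let $k_1,\dots,k_d\in\mathcal T\cup\{1\}$, and let $L$ be an iterated bracket of $d$ arguments. Then*

$$\mathbb E\big[Z\,L(k_1,\dots,k_d)(W)\big]=L(\bar k_1,\dots,\bar k_d)(\Phi_1(W))\qquad\text{for all }(W,Z)\in\mathcal O_{6-d}.$$

**Proof:** Call a pair of functions $(f,\tilde f)$ *valid on $\mathcal O_j$* if $\mathbb E[Zf(W)]=\tilde f(\Phi_1(W))$ for all states in $\mathcal O_j$. By (8), the pair $(k,\bar k)$ is valid on $\mathcal O_5$ for $k=\xi_b$ with $|b|<\delta$. The same is trivially true for $k=1$. Integration over $b$ gives the case $d=1$.

Let $(f,\tilde f)$ be a $C^1$ pair that is valid on $\mathcal O_j$, where $1\le j\le5$. Differentiating along $\tau_s$ shows that $(f',\tilde f')$ is valid on $\mathcal O_{j-1}$. In particular, $(k',\bar k')$ is valid on $\mathcal O_4$ for the fields $k$ above.

Take $(W,Z)\in\mathcal O_{j-1}$, put $m:=\Phi_1(W)$, and move this state along the flow of $k$. At time zero the derivatives are

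$$\dot W=k(W),\qquad\dot Z=Z\big(\mathbb E[Zk'(W)]-k'(W)\big),\qquad\dot m=\mathbb E[Zk(W)], \tag{10}$$

where the last identity comes from (9). The two expectations in (10) equal $\bar k'(m)$ and $\bar k(m)$. Differentiating $\mathbb E[Zf(W)]=\tilde f(m)$ thus yields

$$\mathbb E\big[Z\,(kf'-k'f)(W)\big]+\bar k'(m)\tilde f(m)=\bar k(m)\tilde f'(m).$$

So $([k,f],[\bar k,\tilde f])$ is valid on $\mathcal O_{j-1}$. By integration over $b$, this extends to $k\in\mathcal T$.

Induction proves the lemma for brackets of the form $[k_1,[k_2,[\dots,k_d]]]$. By antisymmetry and the Jacobi identity, every other bracket is a universal linear combination of these. $\square$

For functions $k,l$ on $K$, let $\operatorname{Cov}(k,l)$ be the covariance of $k(W_0)$ and $l(W_0)$ under $Z_0\,d\mathbb P$. Under this measure, the law of $W_0$ has support $K$. The case $d=2$ of Lemma 4.4, evaluated at $(W_0,Z_0)$, says that

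$$\operatorname{Cov}(k,l')=\operatorname{Cov}(k',l),\qquad k,l\in\mathcal T. \tag{11}$$

**Lemma 4.5** *On the interval $K_\delta:=K+(-\delta,\delta)$ we have $\xi'(w)=\beta e^{\theta w}$ for some $\beta\in\mathbb R$ and $\theta\ge0$.*

**Proof:** We use a classical identity for vector fields on the line; see, e.g., Razmyslov [16]. For smooth $f_1,f_2,f_3,k$,

$$\sum_{\text{cyclic}}\big[f_1,[[f_2,f_3],k]\big]=-2\,\Delta\,k, \tag{12}$$

where $\Delta$ is the Wronskian of $f_1,f_2,f_3$. To check it, put $h_1:=[f_2,f_3]$. The summand equals

$$f_1h_1k''-f_1'h_1k'+(f_1'h_1'-f_1h_1'')k.$$

Expanding determinants shows that the cyclic sums of $f_1h_1$, $f_1'h_1$, $f_1'h_1'$, and $f_1h_1''$ are $0$, $0$, $-\Delta$, and $\Delta$.

Fix $f\in\mathcal T$ and put $h:=f'$. The Wronskian of $1,f,f'$ is

$$\Delta=hh''-(h')^2=[h,h'].$$

By (12) with $k=\Delta$, the square $\Delta^2$ is a linear combination of brackets of five elements of $\mathcal T\cup\{1\}$. The same formulas hold for $\bar f$ and $\widetilde\Delta:=[\bar h,\bar h']$. Lemma 4.4, applied to the states $(W_0+b,Z_0)\in\mathcal O_1$, gives

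$$\mathbb E[Z_0\,\Delta(W_0+b)]=\widetilde\Delta(m_0+b),\qquad\mathbb E[Z_0\,\Delta(W_0+b)^2]=\widetilde\Delta(m_0+b)^2 .$$

So $\Delta(W_0+b)$ has variance zero for each $|b|<\delta$. As $K$ is an interval of positive length, $\Delta$ is constant on $K_\delta$.

We claim that this constant vanishes. Suppose that it does not. Then the vector $(h,h')$ has no zeros on $K_\delta$, and $h$ is not constant on $K$, so that $\operatorname{Var}(h)>0$. From $\Delta'=hh'''-h'h''=0$ we get $(h'',h''')=\lambda\,(h,h')$ for some function $\lambda$. Hence

$$h'h'''-(h'')^2=-\lambda\Delta .$$

The left-hand side is constant, by the preceding paragraph applied to $f'$ instead of $f$. So $\lambda$ is constant. Now (11) with $(k,l)=(h,h')$ gives $\lambda\operatorname{Var}(h)=\operatorname{Var}(h')$, and thus $\lambda\ge0$.

If $\lambda=0$, then $\operatorname{Var}(h')=0$. By (11) with $(k,l)=(f,h)$, we get $\operatorname{Var}(h)=\operatorname{Cov}(f,h')=0$, a contradiction.

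If $\lambda>0$, let $k_\pm:=h'\pm\sqrt\lambda\,h\in\mathcal T$. Then $k_\pm'=\pm\sqrt\lambda\,k_\pm$ and $k_+k_-=-\Delta\ne0$. So the $k_\pm$ are nonzero multiples of $e^{\pm\sqrt\lambda w}$, and by (11) they are uncorrelated. This is impossible for two strictly monotone functions of a nonconstant random variable. The claim follows.

Thus $h'/h$ is constant on each component of $\{h\ne0\}$ in $K_\delta$. An exponential cannot vanish at an endpoint of such a component, so $h(w)=\beta e^{\theta w}$ on all of $K_\delta$, for some real $\beta$ and $\theta$.

Now let $\kappa$ run through an approximate identity. The corresponding functions $h$ converge to $\xi'$ locally uniformly. If $\xi'$ vanishes on $K_\delta$, we take $\beta=\theta=0$. Otherwise $\xi'$ is nonzero at two points, so the parameters converge, and $\xi'(w)=\beta e^{\theta w}$ with $\beta\ne0$.

It remains to show that $\theta\ge0$ in the latter case. For $(W_s,Z_s):=\sigma_s\cdot(W_0,Z_0)$, inequality (6) gives $\mathbb E[(Z_s-Z_0)(W_s-W_0)]\le0$. We divide by $s^2$, let $s\to0$, and use (10). Since $\xi'-\theta\xi$ is constant, we obtain $0\le\operatorname{Cov}(\xi',\xi)=\theta\operatorname{Var}(\xi)$. $\square$

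**Proof of Theorem 2.4:** If $\beta=0$ in Lemma 4.5, then $\phi$ is affine on $K_\delta$, and (2) holds with $\theta_1=\theta_2=0$. So let $\beta\ne0$ and put $\theta_1:=\theta$. There is a real number $\theta_2$ with

$$\xi'=\theta_1\xi-\theta_2\qquad\text{on }K_\delta. \tag{13}$$

Dividing by $\xi$ and integrating gives $\log\xi(w)=\theta_1w-\theta_2\phi(w)+\text{const}$. This is (2) on a neighborhood of $I$.

The functions $1,U_1,U_2$ are linearly independent on $I$, so the real constants in (2) are unique. The payoff $X_0$ is also optimal for the second investor, so the hypotheses are symmetric in the two investors. Hence $\theta_2\ge0$ as well.

(a) Suppose that a third investor leads to a nonconstant function $\xi_*$ with $\xi_*'=\theta_1^*\xi_*-\theta_3$. The second and third investors agree near $(p_0,x_0)$, so they satisfy a relation of the form (2) on $I$. Its logarithmic derivative shows that $[\xi,\xi_*]$ lies in the span of $\xi$ and $\xi_*$ on $K$. On the other hand,

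$$[\xi,\xi_*]=(\theta_1^*-\theta_1)\,\xi\xi_*-\theta_3\xi+\theta_2\xi_* .$$

If $\theta_1^*\ne\theta_1$, then $\xi\xi_*$ lies in that span too. This linear relation extends to the analytic continuations of $\xi$ and $\xi_*$ to $\mathbb R$. But both continuations tend to infinity in modulus as $w\to+\infty$, which is a contradiction.

(b) We have $e_\theta(w+s)=e^{-\theta s}e_\theta(w)+e_\theta(s)$. Hence $\tau_s$ is affine in the coordinate $v=e_{\theta_1}(w)$. Likewise $\sigma_s$ is affine in the coordinate $e_{\theta_2}(\phi(w))$, which by (2) is an affine function of $v$ on $K_\delta$.

The generators $1$ and $\xi$ are linearly independent. By the inverse function theorem, the maps $g=\sigma_s\circ\tau_t$ with small $s,t$ therefore cover all maps $v\mapsto av+b$ near the identity. For such a map, $g'=a\,e_{\theta_1}'/(e_{\theta_1}'\circ g)$. So the market of the state $g\cdot(W_0,Z_0)$ is proportional to $p_0\widetilde U'(X)/\widetilde U'(X_0)$, and Lemma 4.3 gives the assertion. $\square$

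Theorem 2.5 will follow from the next approximation result for a single investor.

**Lemma 4.6** *Let $\mathbb P$ be atomless and $\Phi$ strictly monotone, and let $X_0>0$ be optimal at $(p_0,x_0)$. Then there are pairs $(p_j,x_j)\to(p_0,x_0)$ in $L^1\times\mathbb R$ with optimal payoffs in $\mathcal B$, whose laws have supports $[a_j,b_j]$ with $a_j\to0$ and $b_j\to\infty$.*

**Proof:** The value function $u(x):=\sup\{J(X):\mathbb E[p_0X]\le x\}$ is concave, and $u\ge U$. Moreover, $u(x_0)=J(X_0)<U(\infty)$. For $U(\infty)<\infty$, this follows by testing with a model of zero penalty. Hence $u$ is finite and has a supergradient $y>0$ at $x_0$. It follows that $\mathbb E[p_0X_0]=x_0$ and that

$$F(X):=J(X)-y\,\mathbb E[p_0X]\le F(X_0)\qquad\text{for all }X\in\mathcal B.$$

Fix $\eta\in(0,1/4)$. Since $X_0>0$, we have $\mathbb E[p_0(4r-X_0)^+]=o(r)$ as $r\downarrow0$. Using Lemma 4.1 (b), we can choose first $r<\eta$ and then $n>1/\eta$ such that $X':=(X_0\vee4r)\wedge n$ satisfies

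$$F(X')>F(X_0)-r\eta,\qquad\big|\mathbb E[p_0X']-x_0\big|<\eta. \tag{14}$$

Let $c:=U(2n)-U(2r)$. All worst-case densities for payoffs with values in $[2r,2n]$ lie in the uniformly integrable set $\mathcal Z(c)$. Take an event $A$ of small positive probability. Let $X''$ equal $X'$ on $A^c$ and be uniformly distributed on $[2r,2n]$ under $\mathbb P[\,\cdot\,|A]$. Then

$$|J(X'')-J(X')|\le c\sup_{Z\in\mathcal Z(c)}\mathbb E[Z;A].$$

So we can choose $A$ such that $X''$ also satisfies (14), and such that

$$(1+2n)\,\mathbb E[\,ZU'(2r)+yp_0\,;A\,]\le\eta\qquad\text{for all }Z\in\mathcal Z(c). \tag{15}$$

Let $\mathcal D$ be the space of all $D\in L^\infty$ that vanish on $A$, and put $X_D:=X''+(1+X'')D$. If $\|D\|_\infty\le r$, then $|X_D-X''|\le X''/2$, and the law of $X_D$ has support $[2r,2n]$.

On this closed ball, $D\mapsto F(X_D)$ is continuous, and its supremum exceeds its value at $0$ by less than $r\eta$. Ekeland's variational principle [3] gives $D^*\in\mathcal D$ with $\|D^*\|_\infty<r$ and

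$$F(X_D)\le F(X_{D^*})+\eta\,\|D-D^*\|_\infty\qquad\text{for all $D$ in the ball.}$$

Put $X:=X_{D^*}$. By Lemma 4.1 (a), every $D\in\mathcal D$ with $\|D\|_\infty\le1$ satisfies

$$\min_{Z\in\partial\Phi(U(X))}\mathbb E\big[(ZU'(X)-yp_0)(1+X'')D\big]\le\eta .$$

The set $\partial\Phi(U(X))$ is convex and weakly compact. By the minimax theorem, one of its elements $Z$ satisfies this bound for all such $D$ simultaneously. With $q:=ZU'(X)/y$, and using (15) on $A$, we obtain

$$\mathbb E\big[\,|q-p_0|\,(1+X'')\,\big]\le2\eta/y .$$

Strict monotonicity and (6) imply $Z>0$. By Proposition 2.2, $X$ is optimal at $p:=q/\mathbb E[q]$ and $x:=\mathbb E[pX]$. Finally, $X\le2X''$ and $|\mathbb E[p_0X]-x_0|\le\eta+r(1+x_0+\eta)$. Hence $(p,x)\to(p_0,x_0)$ as $\eta\downarrow0$. $\square$

**Proof of Theorem 2.5:** Apply Lemma 4.6 to the first investor. For large $j$, the hypotheses of Theorem 2.4 hold at $(p_j,x_j)$. So (2) holds on $[a_j,b_j]$, with constants that might depend on $j$.

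If $U_2$ is an affine function of $U_1$, there is nothing to prove. Otherwise $1,U_1,U_2$ are linearly independent on some compact interval. This interval determines the constants, so they are the same for all large $j$. The statement on $\theta_1$ follows from Theorem 2.4 (a). $\square$

We turn to the global results, for which $C^1$ utility functions suffice. The first step is an envelope argument of the kind used in recoverability theory; compare Mas-Colell [14].

**Lemma 4.7** *Condition* (a) *of Theorem 2.6 implies $C_1=C_2$ on $\mathcal B$.*

**Proof:** Let $X\in\mathcal B$ be nonconstant, with essential infimum $\alpha$ and essential supremum $\beta$. Take $S_1:=X$ and put $G:=(X-\alpha)/(\beta-\alpha)$. The nonnegative terminal wealths are $z_1G+z_2(1-G)$ with $z\in\mathbb R_+^2$. Their prices are $\pi_s(z):=sz_1+(1-s)z_2$, where $s\in(0,1)$ parameterizes $S_0$.

Let $j_i(z)$ be the value of $J_i$ at this wealth, and let $u_i(s,x):=\sup\{j_i(z):\pi_s(z)\le x\}$. Then $u_i$ is concave in $x$, and

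$$U_i(x)\le u_i(s,x)\le U_i\big(x/\min(s,1-s)\big).$$

So $u_i(s,\cdot)$ is an increasing bijection onto the range of $U_i$. Locally in $s$ we have $\pi_r\le(1+L|r-s|)\pi_s$ for some constant $L$. Hence $u_i$ is locally Lipschitz in $(s,x)$.

For $c>0$, the solution $x$ of $u_i(s,x)=U_i(c)$ is

$$x_i(s,c)=\inf\{\pi_s(z):j_i(z)\ge U_i(c)\},$$

which is concave in $s$. Fix $c$ and consider the locally Lipschitz function $n(s):=u_2(s,x_1(s,c))$.

Let $x_1(\cdot,c)$ be differentiable at $s$, and let $z$ be a common optimizer at $(s,x_1(s,c))$. The function $r\mapsto\pi_r(z)-x_1(r,c)$ is nonnegative and vanishes at $s$, so it is $o(|r-s|)$. Therefore

$$n(r)=u_2(r,\pi_r(z))+o(|r-s|)\ge j_2(z)+o(|r-s|)=n(s)+o(|r-s|).$$

Thus $n'=0$ almost everywhere, and $n$ is constant. In other words, $x_1(\cdot,c)=x_2(\cdot,c')$ for some $c'$.

The sets $\{j_1\ge U_1(c)\}$ and $\{j_2\ge U_2(c')\}$ are convex, upward closed subsets of $\mathbb R^2_+$. By separation they have the same closure. As the $j_i$ are continuous on $(0,\infty)^2$, the two sets coincide there. Looking at the diagonal gives $c'=c$. Since $X$ corresponds to $z=(\beta,\alpha)$ and $c$ was arbitrary, $C_1(X)=C_2(X)$. $\square$

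**Lemma 4.8** *Let $\Phi\ne\operatorname{ess\,inf}$, and let $\xi$ be a nonconstant continuous function on $U((0,\infty))$ such that*

$$\mathbb E[Z\xi(W)]=\xi(\Phi(W))\qquad\text{for all }W\in U(\mathcal B)\text{ and }Z\in\partial\Phi(W). \tag{16}$$

*Then $\xi'(w)=\beta e^{\theta w}$ for some $\beta\ne0$ and $\theta\ge0$, and $\gamma\equiv\gamma_{\mathcal P,\theta}$ with $\mathcal P=\{\gamma=0\}$.*

**Proof:** Choose $Y\in L^\infty$ and $\alpha$ with $\Phi(Y)>\alpha>\operatorname{ess\,inf}Y$. Let $A:=\{Y>\alpha\}$ and $m_t:=\Phi(t\,\mathrm I_A)$. For large $t$ we have $Y\le\alpha+t\,\mathrm I_A$, so $m_t>0$. By concavity this holds for all $t>0$. Since $\mathbb P[A]<1$, Assumption 2.1 gives $m_t<t$.

Take $Z_t\in\partial\Phi(t\,\mathrm I_A)$ and put

$$q_t:=\mathbb E[Z_t;A],\qquad d_t:=m_t-tq_t=\gamma(Z_t)\ge0,\qquad v_t:=q_t(t-m_t)^2+(1-q_t)m_t^2>0 .$$

For $W=w-m_t+t\,\mathrm I_A$ and small $t$, identity (16) reads

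$$\xi(w)=q_t\,\xi(w+t-m_t)+(1-q_t)\,\xi(w-m_t).$$

Integrating against a test function $\kappa$ and expanding $\kappa$ by Taylor's formula gives

$$0=d_t\int\xi\kappa'+\frac{v_t}2\Big(\int\xi\kappa''+O(t)\Big).$$

Some $\kappa$ has $\int\xi\kappa'\ne0$. Hence $2d_t/v_t$ tends to a finite limit $\theta\ge0$ as $t\downarrow0$, and $\xi''=\theta\xi'$ in the sense of distributions. This proves the first assertion.

Now fix $W\in U(\mathcal B)$ and put $c:=e_\theta(U(1))$. The function $k:=(e_\theta-c)/e_\theta'$ lies in the span of $1$ and $\xi$, so it satisfies (16) too. For $0\le s\le1$, let

$$W_s:=e_\theta^{-1}\big(c+s(e_\theta(W)-c)\big),\qquad n(s):=e_\theta(\Phi(W_s))-c .$$

Then $s\,\partial_sW_s=k(W_s)$. By (16) and Lemma 4.1 (a), applied in both directions, $n$ is differentiable on $(0,1)$ with $s\,n'(s)=n(s)$. So $n$ is linear. At $s=0$ the position $W_s$ is constant, and its set of worst-case densities is $\mathcal P$. Lemma 4.1 (a) thus gives

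$$e_\theta(\Phi(W))-c=n(1)=n'(0+)=\min_{P\in\mathcal P}E_P[e_\theta(W)]-c .$$

By (5), this means $\gamma\equiv\gamma_{\mathcal P,\theta}$. $\square$

**Proof of Theorem 2.6:** Assume (a), and define $\phi$, $\xi$, and $\sigma_s$ as before. By Lemma 4.7, $\Phi_2(\phi(W))=\phi(\Phi_1(W))$ for $W\in U_1(\mathcal B)$. If $\xi$ is constant, this is the first alternative in (c).

In any case, the identity implies $\Phi_1(\sigma_s(W))=\sigma_s(\Phi_1(W))$ for small $|s|$. For $Z\in\partial\Phi_1(W)$, inequality (6) then gives

$$\sigma_s(\Phi_1(W))-\Phi_1(W)\le\mathbb E[Z(\sigma_s(W)-W)].$$

Dividing by $s$ and letting $s\to0$ from both sides yields (16).

If $\xi$ is not constant, Lemma 4.8 gives $\gamma_1\equiv\gamma_{\mathcal P,\theta_1}$ with $\theta_1\ge0$. It also gives (13) on the whole range of $U_1$, and hence (2). As before, symmetry and the uniqueness of the constants imply $\theta_2\ge0$. By (2), (5), and $C_1=C_2$,

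$$e_{\theta_2}(J_2(X))=\min_{P\in\mathcal P}E_P[e_{\theta_2}(U_2(X))],\qquad X\in\mathcal B .$$

So $\gamma_2\equiv\gamma_{\mathcal P,\theta_2}$, and (c) holds.

The implication (c)$\Rightarrow$(b) is clear for the first alternative, and it follows from (5) for the second. Finally, optimal strategies exist in one-period models, because the budget sets are compact and $J$ is upper semicontinuous on them by Fatou's lemma. Hence (b) implies (a). $\square$

**Proof of Corollary 2.7:** In both cases listed, $C$ is positively homogeneous, which gives sufficiency.

Conversely, proportionality implies that the investors $(U,\gamma)$ and $(U(\lambda\,\cdot),\gamma)$ satisfy condition (a) of Theorem 2.6 for each $\lambda>0$. Hence $\Phi(U(\lambda X))=U(\lambda C(X))$ for $X\in\mathcal B$. We differentiate at $\lambda=1$ from both sides, as in the preceding proof. This shows that the function $\xi$ defined by $\xi(U(x))=xU'(x)$ satisfies (16).

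If $\xi$ is constant, then $U$ is an affine function of the logarithm. Otherwise Lemma 4.8 gives $\gamma\equiv\gamma_{\mathcal P,\theta}$. It also shows that $x\widetilde U'(x)$ is an affine function of $\widetilde U(x)$, where $\widetilde U:=e_\theta\circ U$. Differentiating this relation shows that $\widetilde U$ has constant relative risk aversion. $\square$
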